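# Causal Estimation of Exposure Shifts from Noisy Exposures: A Classification and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The shift-response function (SRF) is the mean outcome after a change in the distribution of a continuous exposure. Tec et al. give conditions for estimating it at the root-$n$ rate and apply it to air pollution, where exposures are not observed exactly. We ask which SRFs can be estimated at any polynomial rate under normal measurement error. No shift that enforces a binding upper limit can. For percent reductions the answer is a classification: a range of reductions has polynomial rates only if the exposure density is, on each half-line, a multiple of $|a|^{k-1}e^{\beta a-\alpha a^2}$. Within this family, root-$n$ estimation is possible exactly up to an explicit reduction. For normal exposures we determine the minimax rate, including logarithms, on both sides of this threshold and at it. For additive shifts, or percent reductions under multiplicative error, the log-density must be a polynomial. Degree $2$ gives the rate $n^{-1/2}$, and degree $D\ge4$ gives $n^{-1/((D-1)(D-2))+o(1)}$.

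## 1 Introduction

A regulation rarely assigns everyone the same exposure. It caps exposures or lowers them by some percentage, and the SRF measures the result. Tec et al. [1] develop a neural network estimator of the SRF, TRESNET, and use it to study cutoffs and percent reductions of fine particulate matter.

Their exposures are model predictions. They list the resulting measurement error as a limitation, and cite evidence that it tends to move effects toward the null. This leaves open whether the effect of shifting the *true* exposure can be learned at a useful rate. Under normal error, regression curves of finite smoothness have only logarithmic rates [4]. An SRF is an average of such a curve, so it might be much easier.

*Contributions.* We first show that a polynomial rate forces the density ratio of the shift to be an entire function of finite order (Theorem 1). We then classify the exposure distributions for which percent reductions have polynomial rates, and locate the root-$n$ threshold (Theorem 2). For normal exposures we find the exact rate of every reduction (Theorem 3). For additive shifts we obtain both the classification and the exponents (Theorem 4). Table 1 previews the results.

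| Exposure given covariates | Additive error | Multiplicative error |
|---|---|---|
| Gamma | $n^{-1/2}$ | no polynomial rate |
| Log-normal | no polynomial rate | $n^{-1/2}$ |
| $\log A$ has density $e^{-P}$, $\deg P=4,6,8,\dots$ | no polynomial rate | $n^{-1/6},n^{-1/20},n^{-1/42},\dots$ |
| Normal with reliability $\lambda$ | $n^{-1/2}$ exactly when $c^2>1-\lambda$ | not applicable |

**Table 1.** Minimax rates for the percent reduction $\tilde A=cA$, $0<c<1$. The third row omits factors $n^{o(1)}$.

*Related work.* Shift estimands come from the literature on stochastic interventions and modified treatment policies [2, 3]. Huang and Zhang [5] study the exposure-response function (ERF) under measurement error. Minimax rates for fixed linear functionals in deconvolution are developed in [6, 7] through Fourier decay conditions. For an SRF, the exposure distribution determines both the functional and the information in the data. Our classifications come from this link.

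Stefanski [8] connects unbiased estimation of functions of a normal mean with entire functions, and we use the device of adding imaginary noise from that line of work. The range condition behind root-$n$ estimation is due to van der Vaart [9]. The closest result to Theorem 1 is by Chen, Gu and Kwon [10, Theorem 3.2]. For regression on a known function of a bounded latent variable, they show that a polynomial rate requires the function to be analytic near its interval of definition. We need and prove more: an entire extension with a growth bound, for each fixed latent density.

Lemma 1 is an instance of a known duality [11, 12]. Rescaled Hermite functions appear in lower bounds for normal mixtures and empirical Bayes [13, 14], and we borrow that idea in Theorem 3. To our knowledge, the classifications and rates in Theorems 2–4 are new.

## 2 Problem Statement: The Effect of Shifting a Mismeasured Exposure

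A unit has covariates $X$, a real exposure $A$ with conditional Lebesgue density $p(a|x)$, and an outcome $Y$. We observe $n$ independent copies of $(X,Z,Y)$, where $Z$ is the recorded exposure.

*Exposure shifts.* A shift is a conditional law $\tilde p(da|x)$ for a new exposure $\tilde A$. Examples are the cutoff $\min(A,c)$, the percent reduction $cA$ and the additive shift $A-\delta$. When it exists, $w=\tilde p/p$ is the density ratio.

*The estimand of interest.* With $\mu(x,a)=\mathbb E[Y^a\mid X=x]$, the SRF is
$$\psi(\mu)=\mathbb E[\mu(X,\tilde A)].$$

**Assumption 2.1 (Classical error).** $Z=A+U$, where $U\sim\mathcal N(0,\sigma^2)$ is independent of $(X,A,Y)$ and $\sigma>0$ is known.

Fix an integer $r\ge0$ and write $\|g\|_{(r)}=\max_{j\le r}\sup|g^{(j)}|$. Let $\mathcal M_r$ be the set of measurable $\mu$ with $\|\mu(x,\cdot)\|_{(r)}\le1$ for every $x$. For $r=0$ this requires only boundedness.

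**Assumption 2.2 (Unconfounded outcome).** $\mathbb E[Y\mid X,A]=\mu(X,A)$ with $\mu\in\mathcal M_r$, and $\mathbb E[Y^2\mid X,A]\le1$.

*Minimax risk.* Fix the law of $(X,A)$ and the shift, and let
$$R_n=\inf_{\hat\psi}\sup\big(\mathbb E(\hat\psi-\psi(\mu))^2\big)^{1/2},$$
with the supremum over outcome models satisfying Assumption 2.2. The shift has a *polynomial rate* if $R_n=O(n^{-\gamma})$ for some $\gamma>0$. The estimator may use the law of $(X,A)$, so our lower bounds also hold when that law must be estimated. Results hold for every $r$ unless stated otherwise.

*Comparison with exact exposures.* If $A$ is observed and $\mathbb E w^2<\infty$, the average of $w(X_i,A_i)Y_i$ has the root-$n$ rate. The shape of $p$ plays no further role.

## 3 Estimating SRFs from Noisy Exposures

*Additional notation.* Let $\phi_t$ be the $\mathcal N(0,t)$ density. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the law of $(X,Z)$, with a subscript $x$ when we condition on $X=x$. Constants $C$ may change from line to line. The *order* of an entire function $f$ is the infimum of the $\varrho$ with $|f(\zeta)|=O(e^{|\zeta|^\varrho})$. By Hadamard's theorem, a zero-free entire function of finite order is $e^Q$ for a polynomial $Q$, and its order is $\deg Q$.

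Put $K\mu=\mathbb E[\mu(X,A)\mid X,Z]$. The weighting estimator $n^{-1}\sum_i v(X_i,Z_i)Y_i$ has maximal bias
$$b(v)=\sup_{\mu\in\mathcal M_r}|\langle v,K\mu\rangle-\psi(\mu)|.$$
Such estimators are optimal up to a constant. All lemmas are proved in Appendix A.

**Lemma 1.** *Let*
$$\Delta_n=\inf_v\{b(v)+n^{-1/2}\|v\|\},\qquad \omega_n=\sup\{\psi(\mu):\mu\in\mathcal M_r,\ \|K\mu\|\le n^{-1/2}\}.$$
*Then $R_n\le\Delta_n\le\omega_n\le6R_n$. In particular, a constant $\mu$ gives $R_n\ge n^{-1/2}/6$.*

For $\zeta\in\mathbb C$ define $Tv(x,\zeta)=\int v(x,z)\phi_{\sigma^2}(z-\zeta)\,dz$, so that $\langle v,K\mu\rangle=\mathbb E[\mu(X,A)\,Tv(X,A)]$. If $\Pr(|A|\le B\mid X=x)\ge1/2$, the conditional density of $Z$ is at least $\frac12\phi_{\sigma^2}(|z|+B)$. When $\|v\|_x<\infty$, Cauchy–Schwarz therefore shows that $Tv(x,\cdot)$ is entire and
$$|Tv(x,\zeta)|\le\|v\|_x\,e^{C(1+|\zeta|^2)},\qquad C=C(B,\sigma).\tag{1}$$

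Let $b_x(v)$ be the supremum of $|\int g\,Tv\,p\,da-\int g\,d\tilde p|$ at $x$, over $g\in C_c^\infty(\mathbb R)$ with $\|g\|_{(r)}\le1$. A countable uniformly dense set of such $g$ gives the same supremum. Near-maximizers can thus be chosen measurably in $x$, and so $\mathbb E\,b_X(v)\le b(v)$. We omit $x$ when it is fixed.

For a polynomial $\Pi$, let $[\Pi]$ be the sum of the absolute values of its coefficients.

**Lemma 2.** *Let $B,\ell,N\ge1$, let $S\subset[-B,B]$ have positive measure, and suppose $p(\ell u)\ge p_0>0$ for $u\in S$. Let $f$ be continuous and real, with $|\int gfp|\le\epsilon\|g\|_{(r)}$ for all $g\in C_c^\infty$. If a real polynomial $\Pi$ of degree at most $N$ satisfies $|f(\ell u)-\Pi(u)|\le\epsilon$ on $[-B-1,B+1]$, then $[\Pi]\le C^N\epsilon/p_0$, where $C=C(S,B,r)$.*

### 3.1 A Necessary Condition for Any Shift

**Theorem 1.** *Suppose a shift has a polynomial rate. Then for almost every $x$:*

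1. *$\tilde p(da|x)=w(a)p(a|x)\,da$, where $w$ is entire, real on $\mathbb R$, and of finite order.*
2. *If $p(a|x)\ge e^{-C_0|a|^D}$ on a half-line for some $C_0>0$ and $D>2$, the order of $w$ is strictly less than $D$.*

*Proof. Step 1: approximating weights.* Suppose $R_n=O(n^{-\gamma})$. Lemma 1 with $n=\lceil e^{2j/\gamma}\rceil$ gives weights with $b(v_j)\le Ce^{-2j}$ and $\|v_j\|\le Ce^{j/\gamma}$. By Markov's inequality and Borel–Cantelli, almost every $x$ has $b_x(v_j)\le e^{-j}$ and $\|v_j\|_x\le e^{(1+1/\gamma)j}$ for all large $j$.

Fix such an $x$ and set $f_j=Tv_{j+1}-Tv_j$. By (1), there is $L>0$ such that for large $j$
$$|f_j(\zeta)|\le e^{L(j+|\zeta|^2)},\qquad \Big|\int gf_jp\Big|\le2e^{-j}\|g\|_{(r)}.\tag{2}$$

*Step 2: the increments are small on large discs.* For part 1, take $\ell=1$, $\xi=0$, and a bounded set $S$ of positive measure on which $p$ is bounded away from zero. For part 2, take $\ell=\frac12(j/4C_0)^{1/D}$, $\xi=1/D$, and $S=[1,2]$ or $[-2,-1]$. In both cases $\ell\asymp j^\xi$ with $\xi<1/2$, and $p(\ell u)\ge e^{-j/4}$ on $S$ for large $j$.

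Put $\rho=\sqrt j/\ell$ and $N=\lceil(4L+2)j/\log\rho\rceil$, so $N=o(j)$. By (2) and Cauchy's estimate, the $k$th Taylor coefficient of $u\mapsto f_j(\ell u)$ has modulus at most $e^{2Lj}\rho^{-k}$. Its Taylor polynomial $\Pi$ of degree $N-1$ therefore satisfies
$$|f_j(\ell u)-\Pi(u)|\le2e^{2Lj}\rho^{-N/2}\le2e^{-j}\qquad(|u|\le\sqrt\rho).$$
Lemma 2 gives $[\Pi]\le e^{-3j/4+o(j)}$. With $\eta=1/(8(4L+2))$ we have $\rho^{\eta(N-1)}\le e^{j/8}$. Hence, for large $j$,
$$|f_j(\zeta)|\le e^{-j/2}\quad\text{whenever}\quad|\zeta|\le\ell\rho^\eta\asymp j^{\xi'},\tag{3}$$
where $\xi'=\xi+\eta(\tfrac12-\xi)$ lies in $(\xi,\tfrac12)$.

*Step 3: the limit.* By (3), $Tv_j$ converges locally uniformly to an entire function $w$. Since $b_x(v_j)\to0$, we get $\tilde p(da)=wp\,da$. On $|\zeta|=R$, use (2) for $j\le CR^{1/\xi'}$ and (3) for larger $j$. As $1/\xi'>2$, this gives $|w(\zeta)|\le\exp(CR^{1/\xi'})$ for large $R$. The order is at most $1/\xi'$, which is less than $D$ in part 2. ∎

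**Corollary 1.** *If $\tilde A\le c$ almost surely and $\Pr(A>c)>0$, the shift has no polynomial rate.*

*Proof.* Otherwise, for a set of $x$ of positive probability, the entire function $w$ vanishes on a set of positive measure. Then $w\equiv0$, contradicting $\int wp=1$. ∎

A randomized cutoff can have a bounded density ratio, and hence the root-$n$ rate with exact exposures. The corollary applies to it as well.

### 3.2 Percent Reductions

Let $\mathcal H$ be the family of probability densities of the form
$$p(a)=C_\pm|a|^{k-1}e^{\beta a-\alpha a^2}\quad\text{for }\pm a>0,\qquad k>0,\quad\beta\in\mathbb R,\quad\alpha,C_+,C_-\ge0.$$
It contains the normal, gamma and Rayleigh densities, and normal densities truncated at zero.

**Theorem 2.** *Consider the shifts $\tilde A=cA$, $0<c<1$.*

1. *If infinitely many $c$ in some interval $[c_0,1)$ with $c_0>0$ have polynomial rates, then $p(\cdot|x)\in\mathcal H$ for almost every $x$.*
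2. *Suppose $p(\cdot|x)\in\mathcal H$, with $\alpha$ constant and $k,\beta$ bounded functions of $x$. Then every $c$ has a polynomial rate. With $\lambda=1/(1+2\alpha\sigma^2)$,*
$$R_n=O(n^{-1/2})\iff c^2>1-\lambda.$$

Part 1 assumes no regularity of $p$. Outside $\mathcal H$, all but finitely many of the reductions between 0% and 50% have no polynomial rate.

*Proof. Step 1: the density ratios commute.* Take a countably infinite set $\mathcal C\subset[c_0,1)$ of values with polynomial rates. Fix an $x$ at which Theorem 1 applies to all of them. Then
$$p(a/c)=c\,w_c(a)p(a)\quad\text{for almost every }a,\qquad c\in\mathcal C.\tag{4}$$
Integrating gives $\Pr(|A|\le\epsilon/c)=\int_{-\epsilon}^\epsilon w_cp$. If $\Pr(|A|\le\epsilon)$ vanished for one $\epsilon>0$, it would vanish for all, which is impossible. Dividing by it and letting $\epsilon\to0$ shows that $w_c(0)\ge1$.

Computing $p(a/(cc'))$ from (4) in both orders gives
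$$w_c(\zeta/c')\,w_{c'}(\zeta)=w_{c'}(\zeta/c)\,w_c(\zeta)$$
on a real set of positive measure, and hence on $\mathbb C$. Near zero write $\log(w_c/w_c(0))=\sum_{j\ge1}\pi_j(c)\zeta^j$. The identity says that $\pi_j=\pi_j(c)/(c^{-j}-1)$ does not depend on $c$. The series $P=\sum_j\pi_j\zeta^j$ converges near zero, and $F=e^P$ satisfies
$$F(\zeta/c)=F(\zeta)\,w_c(\zeta)/w_c(0),\qquad c\in\mathcal C.\tag{5}$$

*Step 2: identifying the density.* Iterating (5) for one $c$ extends $F$ to an entire function. Then (5) holds on $\mathbb C$ for all $c\in\mathcal C$. A zero $\zeta_0$ of $F$ would be nonzero and would produce the infinite bounded set of zeros $\{\zeta_0/c\}$. So $F$ has no zeros, and neither does $w_c$. By Hadamard's theorem, $P$ is a real polynomial.

Let $G(t)=\int_0^tpe^{-P}$ for $t>0$. Equations (4) and (5) give $G(t/c)=w_c(0)G(t)$, so $G$ is either zero or strictly positive. In the second case, consider the $h$ for which $\log G(e^{u+h})-\log G(e^u)$ is constant in $u$. They form a closed subgroup of $\mathbb R$ containing an infinite bounded set, so they are all of $\mathbb R$. Hence $G(t)=Ct^k$, with $c^{-k}=w_c(0)$, and $k>0$ because $G(0+)=0$. The negative half-line is treated in the same way, and so $p=C_\pm|a|^{k-1}e^P$.

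If $D=\deg P\ge3$, then $p\ge e^{-C|a|^D}$ on a half-line, while (5) shows that $w_c$ has order exactly $D$. This contradicts part 2 of Theorem 1. Thus $P=\beta a-\alpha a^2$, and integrability gives $\alpha\ge0$. This proves part 1.

*Step 3: the threshold.* For $p\in\mathcal H$,
$$w(a)=c^{-k}e^{\beta'a-\alpha'a^2},\qquad\beta'=\beta(c^{-1}-1),\quad\alpha'=\alpha(c^{-2}-1).$$
The condition $c^2>1-\lambda$ is equivalent to $\Gamma:=1-2\alpha'\sigma^2>0$. When it holds, a Gaussian integral shows that
$$v(z)=c^{-k}\,\Gamma^{-1/2}\exp\{(\beta'z-\alpha'z^2-\sigma^2\beta'^2/2)/\Gamma\}\tag{6}$$
satisfies $Tv=w$. If $\alpha>0$, then $v$ is bounded. If $\alpha=0$, integrability of $p$ forces $\beta'A\le0$, so $v(Z)\le Ce^{\beta'U}$. Either way $b(v)=0$ and $\|v\|<\infty$, which gives the root-$n$ rate.

Conversely, suppose $R_n=O(n^{-1/2})$. Lemma 1 gives a norm-bounded sequence of weights with bias tending to zero. A weak subsequential limit $v$ has $b(v)=0$, so $Tv=w$ on $\mathbb C$ for almost every $x$. The Riemann–Lebesgue lemma gives, as $y\to\infty$,
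$$c^{-k}e^{\alpha'y^2}=|Tv(iy)|=e^{y^2/2\sigma^2}\Big|\int v(z)\phi_{\sigma^2}(z)e^{iyz/\sigma^2}dz\Big|=o(e^{y^2/2\sigma^2}).$$
Hence $\Gamma>0$.

*Step 4: beyond the threshold.* If $\Gamma\le0$, put $\nu=1/(2\alpha')\le\sigma^2$. Then $w(a)=C_x\int e^{-\nu u^2/2}\cos(u(a-\nu\beta'))\,du$ with $C_x$ bounded. Take
$$v(z)=C_x\int_{\sigma^2u^2\le\log n}e^{(\sigma^2-\nu)u^2/2}\cos(u(z-\nu\beta'))\,du.$$
On the real line, both $|Tv-w|$ and $n^{-1/2}|v|$ are at most $Cn^{-\nu/2\sigma^2}\sqrt{\log n}$. This is a polynomial rate. ∎

### 3.3 Exact Rates for Normal Exposures

Let $A\mid X\sim\mathcal N(m(X),\tau^2)$ with $m$ bounded. Then $\lambda=\tau^2/(\tau^2+\sigma^2)$ is the reliability of the measurement after adjusting for $X$. For $c^2\le1-\lambda$ define
$$\kappa=\sqrt{1-\lambda^2},\qquad\theta=\frac{\operatorname{artanh}(c^2/\kappa)}{\operatorname{artanh}((1-\lambda)/\kappa)},$$
and put $\theta=1$ otherwise.

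**Theorem 3.** *For $\tilde A=cA$, $0<c<1$, and $r=0$,*
$$R_n\asymp\begin{cases}n^{-1/2},&c^2>1-\lambda,\\ n^{-1/2}(\log n)^{1/4},&c^2=1-\lambda,\\ (n\sqrt{\log n})^{-\theta/2},&c^2<1-\lambda.\end{cases}$$
*For $r\ge1$ the same rates hold up to logarithmic factors.*

For example, $\lambda=c=1/2$ gives the exponent $0.226$, whereas the Fourier bound in Step 4 above gives only $1/6$. The proof uses the orthonormal Hermite functions $h_k$ in $L^2(\mathbb R)$.

**Lemma 3.** *(a) $\|h_k\|_1+\|h_k\|_\infty+\|h_k'\|_\infty\le C(k+1)^{1/4}$.*

*(b) Uniformly on bounded sets, as $k\to\infty$, $h_k^2+h_{k+1}^2\asymp k^{-1/2}$ and $h_k'^2+h_{k+1}'^2\asymp k^{1/2}$.*

*(c) For each $B>0$ there is $C$ with $\|e^{B|y|}h_k\|_2\le e^{C\sqrt{k+1}}$.*

*Proof of Theorem 3.* The first case follows from Theorem 2 and Lemma 1. For the others put $t=c^2$ and $s=1-\lambda$, so that $t\le s<\kappa$. Rescale to $\tau=1$, and for each $x$ center the exposure at $m(x)$. The shifted density becomes $q(a)=\phi_t(a-a_0)$, where $a_0=(c-1)m(x)$ is bounded. Also $K\mu=(\mu*\phi_s)(\lambda Z)$, and $\lambda Z\sim\mathcal N(0,\lambda)$.

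*Step 1: diagonalization.* Let $e_k(a)=\kappa^{-1/4}h_k(a/\sqrt\kappa)$ and $\rho_t=\sqrt{(\kappa-t)/(\kappa+t)}$, so $\theta=\log\rho_t/\log\rho_s$. The generating function is
$$\sum_k\frac{(\sqrt2u)^k}{\sqrt{k!}}\,e_k(a)=(\pi\kappa)^{-1/4}\exp\Big\{u^2-\frac{(a-2u\sqrt\kappa)^2}{2\kappa}\Big\}.$$
Convolving with $\phi_t$ and comparing coefficients gives
$$(e_k*\phi_t)(a)=\frac{\kappa^{1/4}}{\sqrt{\kappa+t}}\,\rho_t^k\,h_k(y)\,e^{ty^2/2\kappa},\qquad y=a\sqrt{\frac{\kappa}{\kappa^2-t^2}}.\tag{7}$$

Since $\kappa^2-s^2=2\lambda s$, at $t=s$ the square of the exponential factor is $e^{a^2/2\lambda}$. This cancels the $\mathcal N(0,\lambda)$ density. So the $Ke_k$ are orthogonal, with $\Lambda_k:=\|Ke_k\|_x^2\asymp\rho_s^{2k}$. It follows that
$$\langle Ke_k,K\mu\rangle_x=\Lambda_k\int e_k\mu\tag{8}$$
for $\mu\in L^2(da)$, and by dominated convergence for bounded $\mu$. By (7) and Lemma 3(b), the coefficients $q_k=\int e_kq=(e_k*\phi_t)(a_0)$ satisfy $|q_k|\le C\rho_t^k(k+1)^{-1/4}$.

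*Step 2: upper bounds.* Take
$$v_N=\sum_{k\le N}\frac{q_k}{\Lambda_k}Ke_k,\tag{9}$$
with $N$ chosen so that $\rho_s^{-2N}\asymp n\sqrt{\log n}$. Then $N\asymp\log n$. By (8) and Lemma 3(a),
$$b(v_N)\le\mathbb E\sum_{k>N}|q_k|\,\|e_k\|_1\le C\rho_t^N.$$
Also $\|v_N\|^2=\mathbb E\sum_{k\le N}q_k^2/\Lambda_k$. If $t<s$, this is at most $C(\rho_t/\rho_s)^{2N}N^{-1/2}\asymp n\rho_t^{2N}$. Hence $R_n\le C\rho_t^N\asymp(n\sqrt{\log n})^{-\theta/2}$. If $t=s$, Lemma 3(b) gives $\|v_N\|^2\asymp\sqrt N$, and so $R_n\le Cn^{-1/2}(\log n)^{1/4}$.

*Step 3: lower bound for $t<s$.* By Lemma 3(a), the functions
$$g_k=k^{-1/4}e_k'=\frac{k^{-1/4}}{\sqrt{2\kappa}}\big(\sqrt k\,e_{k-1}-\sqrt{k+1}\,e_{k+1}\big)$$
are uniformly bounded. For $k\in\{N,N+1\}$ they satisfy $\|Kg_k\|_x^2\le C\sqrt N\rho_s^{2N}\le C/n$.

We have $\int g_kq=k^{-1/4}(e_k*\phi_t)'(a_0)$. Differentiating (7) and applying Lemma 3(b) shows that one of the two indices has $|\int g_kq|\ge\rho_t^N/C$. For each $x$ choose the first such index and the sign making the integral positive, and divide by a fixed constant. The resulting $\mu$ shows that $\omega_n\ge\rho_t^N/C$.

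Repeatedly differentiating the recurrence above gives $\|g_k\|_{(r)}\le Ck^{r/2}$. For $r\ge1$ the lower bound thus loses at most a factor $(\log n)^{r/2}$.

*Step 4: lower bound for $t=s$.* Now choose $N$ with $\rho_s^{-N}\asymp n^{1/4}$, and let
$$\mu=\frac{1}{\sqrt n\,\|v_N\|}\sum_{k\le N}\frac{q_k}{\Lambda_k}e_k.$$
Then $\|\mu(x,\cdot)\|_{(r)}\le Cn^{-1/4}N^C\to0$ and $\|K\mu\|=n^{-1/2}$. Moreover $\psi(\mu)=n^{-1/2}\|v_N\|\asymp n^{-1/2}(\log n)^{1/4}$. Lemma 1 completes the proof. ∎

The function $m(x)=\mathbb E[Z\mid X=x]$ can be fitted by ordinary regression, and deconvolution does not amplify its error.

**Proposition 1.** *Let $\tau$ be known, and let $\hat m$ be a uniformly bounded estimate from an independent sample. Use $\hat m$ in place of $m$ in the weights (6) when $c^2>1-\lambda$, and in (9) otherwise. The conditional root mean squared error is at most $n^{-\theta/2+o(1)}+C\,\mathbb E_X|\hat m(X)-m(X)|$.*

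The proof is in Appendix A.

### 3.4 Additive Shifts and Multiplicative Error

If a positive exposure is recorded as $Ae^U$, taking logarithms turns a percent reduction into an additive shift under Assumption 2.1. The next theorem therefore covers both problems, with smoothness measured on the log scale in the second.

**Theorem 4.** *Consider the shifts $\tilde A=A-\delta$.*

1. *If every sufficiently small $\delta>0$ has a polynomial rate, then $p(a|x)=e^{-P_x(a)}$ for almost every $x$, with $P_x$ a polynomial of even degree.*
2. *Suppose $p=e^{-P_x}$, where $P_x$ has degree $D$, bounded coefficients, and leading coefficient bounded away from zero. Then for every $\delta\ne0$,*
$$R_n\asymp n^{-1/2}\quad(D=2),\qquad R_n=n^{-\frac1{(D-1)(D-2)}+o(1)}\quad(D\ge4).$$

*Proof. Step 1: classification.* Fix an $x$ at which Theorem 1 applies to all rational $\delta\in(0,\delta_0)$. Then $p(a+\delta)=w_\delta(a)p(a)$. For $\delta+\delta'<\delta_0$ it follows that
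$$w_{\delta+\delta'}(\zeta)=w_\delta(\zeta)\,w_{\delta'}(\zeta+\delta).\tag{10}$$
Suppose $w_\delta(\zeta_0)=0$, and fix a rational $\delta_1\in(\delta,\delta_0)$. By (10), $w_{\delta_1}$ vanishes at $\zeta_0-u$ for every rational $u\in(0,\delta_1-\delta)$. Then $w_{\delta_1}\equiv0$, which is impossible.

Hadamard's theorem now shows that $\log w_\delta$ is a real polynomial. Write it as $P_\delta(a)-P_\delta(a+\delta)$, with $P_\delta$ a polynomial and $P_\delta(0)=0$. By (10), the polynomial $P_{\delta/j}-P_\delta$ is periodic for each integer $j\ge1$, so it is zero. Thus $pe^{P_\delta}$ has arbitrarily small periods and is constant almost everywhere. Integrability forces even degree.

*Step 2: Taylor coefficients.* In part 2, $w=e^Q$, where $Q(a)=P_x(a)-P_x(a+\delta)=\sum_iQ_ia^i$ has degree $d=D-1$. If $D=2$, the weight $v=we^{-\sigma^2Q_1^2/2}$ is unbiased and square integrable, which settles that case.

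Let $D\ge4$ and write $w=\sum_ka_k\zeta^k$. Uniformly in $x$,
$$|a_k|\le C^{k+1}k^{-k/d},\qquad\max_{N\le k<N+d}|a_k|\ge C^{-N}N^{-N/d}\quad(N\ge1).\tag{11}$$
The first bound is Cauchy's estimate at radius $k^{1/d}$. For the second, $w'=Q'w$ gives $ka_k=\sum_{i=1}^diQ_ia_{k-i}$ for $k\ge d$. Put $\bar a_k=(k!)^{1/d}|a_k|$ and solve for $a_{k-d}$. Since $k((k-d)!/k!)^{1/d}\le d$, we obtain $\bar a_{k-d}\le C\max_{k-d<j\le k}\bar a_j$. Iterating gives $\bar a_0\le C^N\max_{N\le k<N+d}\bar a_k$, which implies the bound.

Put $\gamma=1/((D-1)(D-2))$ and choose integers $N$ with $N\log N\sim\frac D{D-2}\log n$. Then
$$C^N=n^{o(1)},\qquad N^{N(1/2-1/D)}=n^{1/2+o(1)},\qquad N^{N(1/D-1/d)}=n^{-\gamma+o(1)}.\tag{12}$$

*Step 3: upper bound.* Take $v(z)=\sum_{k<N}a_k\,\mathbb E(z+iU)^k$, which is real and satisfies $Tv=\sum_{k<N}a_k\zeta^k$. We have $\mathbb E[|A|^k\mid X]\le C^{k+1}k^{k/D}$. The $k$th conditional absolute moments of $Z$ and $U$ are at most $C^{k+1}k^{k/2}$. Hence
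$$b(v)\le\sum_{k\ge N}C^{k+1}k^{k(1/D-1/d)}\le n^{-\gamma+o(1)},\qquad\|v\|\le\sum_{k<N}C^{k+1}k^{k(1/2-1/d)}\le n^{1/2-\gamma+o(1)}.$$

*Step 4: lower bound.* Take $v$ with $b(v)+n^{-1/2}\|v\|\le2\Delta_n$. By Markov's inequality, some $x$ has both $b_x(v)\le6\Delta_n$ and $\|v\|_x\le6\sqrt n\Delta_n$.

Let $\ell=N^{1/D}$. For $k\ge N$, (1) and Cauchy's estimate at radius $\sqrt k$ bound the $k$th coefficient of $Tv(\ell u)$ by $\sqrt n\Delta_n(CN^{1/D-1/2})^k$. By (12), the moduli of these terms sum to at most $n^{o(1)}\Delta_n$ on $|u|\le3$. By (11), the terms of $w(\ell u)$ with $k>2N$ sum to at most $n^{-2\gamma+o(1)}$ there.

Let $\Pi$ be the Taylor polynomial of $(Tv-w)(\ell u)$ of degree $2N$. Lemma 2, with $f=Tv-w$, $S=[1,2]$, $B=2$ and $p_0=e^{-CN}$, gives
$$[\Pi]\le n^{o(1)}(\Delta_n+n^{-2\gamma}).$$
The second bound in (11) shows that some coefficient of $\Pi$ with index in $[N,N+d)$ has modulus at least $n^{-\gamma-o(1)}-n^{o(1)}\Delta_n$. Therefore $\Delta_n\ge n^{-\gamma-o(1)}$, and Lemma 1 completes the proof. ∎

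The negative entries of Table 1 follow from Theorem 1 for every $c$. In the second and third rows, $w$ is unbounded as $a\downarrow0$. For a gamma exposure on the log scale, $w$ has infinite order.

## 4 Application: Implications for Air Quality Standards

*Percent reductions.* Tec et al. [1] consider reductions of up to 50%. Table 2 evaluates Theorem 3 at illustrative reliabilities. The relevant reliability is conditional on the confounders, and it can be low even when $Z$ and $A$ are highly correlated overall.

| $\lambda$ | Root-$n$ threshold | Exponent at a 30% reduction | Exponent at a 50% reduction |
|---|---|---|---|
| 0.9 | 68% | 0.50 | 0.50 |
| 0.7 | 45% | 0.50 | 0.41 |
| 0.5 | 29% | 0.49 | 0.23 |
| 0.3 | 16% | 0.30 | 0.14 |

**Table 2.** The threshold $1-\sqrt{1-\lambda}$ and the exponent $\theta/2$ for normal exposures.

For reductions below the threshold, the correction can be made by changing the shift. With $m=m(X)$, define
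$$\tilde Z=m+\frac{c-1}{\lambda}\,m+\sqrt{\frac{c^2-1+\lambda}{\lambda}}\,(Z-m).$$
Mixing the conditional law $\mathcal N(m+\lambda(z-m),(1-\lambda)\tau^2)$ of $A$ over $z=\tilde Z$ gives $\mathcal N(cm,c^2\tau^2)$. Thus $\psi=\mathbb E[K\mu(X,\tilde Z)]$. This is an ordinary SRF for the observed pairs $(Z,\tilde Z)$, which is the input that TRESNET takes.

*Cutoffs.* Corollary 1 rules out any correction with a polynomial rate. Ignoring the error need not be conservative either. Take no covariates, a normal exposure, and a nonconstant, nondecreasing $\mu$ that is flat above $c$. The true benefit of the cutoff is zero. But $K\mu$ is strictly increasing, so the uncorrected benefit $\mathbb E[K\mu(Z)-K\mu(\min(Z,c))]$ is positive.

## 5 Discussion and Limitations

With exact exposures, overlap is enough for root-$n$ weighting. Under normal error, polynomial rates depend on the analytic form of the exposure distribution, whatever finite smoothness the outcome has. Gamma and log-normal exposures can look alike and yet give opposite answers. A uniform polynomial guarantee for a range of reductions must therefore either place the exposure in one of the families above or restrict the outcome beyond Assumption 2.2.

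Our results concern classical normal error of known variance. Predicted pollution levels may also have Berkson or spatially correlated errors. The lower bounds use binary outcomes with oscillating means, and do not cover monotonicity constraints or a smooth Poisson model. The upper bounds use a known exposure law, except for the mean in Proposition 1. Finally, for non-normal members of $\mathcal H$ beyond the threshold, we have shown that the rate is polynomial and not root-$n$, but we have not determined its exponent.

## A Additional Proofs

*Proof of Lemma 1.* The weighting estimator has variance at most $\|v\|^2/n$, so $R_n\le\Delta_n$.

The convex set $\{(K\mu,\psi(\mu)):\mu\in\mathcal M_r\}$ is disjoint from the open convex set $\{(g,t):\|g\|<n^{-1/2},\ t>\omega_n\}$. Separating them gives a nonzero pair $(v,\eta)$ with $\eta\ge0$ and
$$\eta\,\psi(\mu)-\langle v,K\mu\rangle\le\eta\,\omega_n-n^{-1/2}\|v\|\qquad(\mu\in\mathcal M_r).$$
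Taking $\mu=0$ excludes $\eta=0$, so we may set $\eta=1$. Since $\mathcal M_r$ is symmetric, $\Delta_n\le\omega_n$.

Finally, let $\|K\mu\|\le n^{-1/2}$ and compare outcomes in $\{-1,1\}$ with conditional means $\mu$ and $0$. The $\chi^2$ divergence for one observation is $\|K\mu\|^2\le1/n$. For $n$ observations the total variation distance is thus at most $\frac12\sqrt{e-1}<2/3$. Le Cam's two-point bound gives $R_n\ge\psi(\mu)/6$. ∎

*Proof of Lemma 2.* Remez's inequality states that
$$\max_{[-B,B]}|\Pi|\le(8B/|S'|)^N\sup_{S'}|\Pi|$$
for every $S'\subset[-B,B]$ of positive measure. Apply it to the subset of $S$ on which $\Pi^2$ is at most twice its average over $S$. This subset has measure at least $|S|/2$. Expansion in Chebyshev polynomials gives $[\Pi]\le C^N\max_{[-1,1]}|\Pi|$, and therefore $[\Pi]^2\le C^N\int_S\Pi^2$.

Fix a smooth $\chi\ge0$ that equals one on $[-B,B]$ and is supported in $[-B-1,B+1]$. The function $g(a)=(\chi\Pi)(a/\ell)$ has $\|g\|_{(r)}\le C^N[\Pi]$, and
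$$p_0\int_S\Pi^2\le\int g(a)\Pi(a/\ell)p(a)\,da\le2\epsilon\|g\|_{(r)}.$$
Combining the bounds proves the lemma. ∎

*Proof of Lemma 3.* We use the standard identities $h_k''=(y^2-2k-1)h_k$ and
$$\sqrt2\,yh_k=\sqrt k\,h_{k-1}+\sqrt{k+1}\,h_{k+1},\qquad\sqrt2\,h_k'=\sqrt k\,h_{k-1}-\sqrt{k+1}\,h_{k+1}.$$
Let $E_k=h_k'^2+(2k+1-y^2)h_k^2$. Then $E_k'=-2yh_k^2$, so $E_k(0)-2|y|\le E_k(y)\le E_k(0)$. The values $h_{2j}(0)^2=\pi^{-1/2}\binom{2j}{j}4^{-j}$ and $h_{2j+1}'(0)^2=2(2j+1)h_{2j}(0)^2$ give $E_k(0)\asymp\sqrt{k+1}$.

(a) At a maximum of $|h_k'|$ we have $h_k''=0$, so $h_k'^2=E_k\le E_k(0)$. The $L^1$ bound follows from $\int y^2h_k^2=k+\frac12$ and Cauchy–Schwarz with weight $k+1+y^2$. Also $h_k^2\le2\|h_k\|_1\|h_k'\|_\infty$.

(b) On a bounded set, $E_k\asymp\sqrt k$ and so $h_k=O(k^{-1/4})$. The recurrences give $h_k'=yh_k-\sqrt{2k+2}\,h_{k+1}$ and $h_{k+1}'=\sqrt{2k+2}\,h_k-yh_{k+1}$. Hence
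$$E_k=2k(h_k^2+h_{k+1}^2)+O(1)=h_k'^2+h_{k+1}'^2+O(1).$$

(c) The first recurrence gives $\|y^jh_k\|_2\le(2k+2j)^{j/2}\le(4k)^{j/2}+(4j)^{j/2}$. Multiply by $B^j/j!$ and sum over $j$. ∎

*Proof of Proposition 1.* If $c^2>1-\lambda$, the weight (6) is bounded and Lipschitz in $\beta=m/\tau^2$, uniformly in $z$ for bounded $\beta$. This proves the claim in that case.

Otherwise set $\tau=1$, center at $\hat m(x)$, and put $\epsilon=m(x)-\hat m(x)$. Identity (8) says that $Tv_N\,\phi_1=\sum_{k\le N}q_ke_k$. The true exposure density is $\phi_1(a)e^{\epsilon a-\epsilon^2/2}$. Passing from the working law to the true law therefore changes $\mathbb E[v_NY\mid X=x]$ by at most
$$\sum_{k\le N}|q_k|\int|e_k(a)|\,\big|e^{\epsilon a-\epsilon^2/2}-1\big|\,da\le C|\epsilon|\sum_k\rho_t^ke^{C\sqrt{k+1}}\le C|\epsilon|,$$
by Cauchy–Schwarz and Lemma 3(c). The target at $x$ also changes by at most $C|\epsilon|$.

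The likelihood ratio of the two laws of $Z$ is at most $e^{C|z|}$. By (7) and Lemma 3(c), the norm of $Ke_k$ increases by at most a factor $e^{C\sqrt{k+1}}$. Hence the true norm of $v_N$ is at most $(\rho_t/\rho_s)^Ne^{C\sqrt N}=n^{1/2-\theta/2+o(1)}$. Together with the bias bound in Step 2 of Theorem 3, this proves the claim. ∎
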